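\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\eps}{\varepsilon}
\newcommand{\classP}{\mathsf{P}}
\newcommand{\classNP}{\mathsf{NP}}

\title{A Dichotomy for Near-Optimal Public Signals\\ in Single-Commodity Network Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A traffic service that knows the current road conditions can lower travel times by choosing what to announce. For affine costs with uncertain offsets, the best public signaling scheme is hard to approximate in general networks, while in series-parallel networks it is optimal to announce everything. For uncertain slopes or nonlinear costs, it was open whether near-optimal schemes can be computed efficiently, even on parallel edges.

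We answer this question for non-atomic single-commodity games with arbitrarily many states, where costs are polynomials of fixed degree with non-negative, state-dependent coefficients. Unless $\classP=\classNP$, a minor-closed class of two-terminal networks admits a polynomial-time approximation scheme (PTAS) if and only if it omits a member of each of four explicit families. These are the chains of doubled edges and three generalizations of the Braess network. Chains are series-parallel, yet on chains uncertain slopes make it $\classNP$-hard to beat the factor $4/3$ that full information revelation achieves for affine costs. If only the offsets are uncertain, there is a PTAS on all series-parallel networks, for every fixed degree. Neither scheme can be made fully polynomial unless $\classP=\classNP$.
\end{abstract}

\section{Introduction}

Drivers choose their routes without knowing the day's accidents, road works, or weather. A navigation service does know them, and what it reports changes where people drive. Unlike tolls or new roads, this way of influencing traffic needs no infrastructure. It is therefore natural to ask how a service should report if its aim is to keep travel times low.

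Bayesian persuasion makes the question precise. The cost functions of a network depend on a random \emph{state of nature}. A \emph{principal} commits to a \emph{signaling scheme}, which maps the state to a random public message. The agents update their belief from the message and settle in a Wardrop equilibrium for the believed costs. The principal seeks the scheme with the least expected total cost.

For affine costs, revealing the state is a $4/3$-approximation, and Bhaskar, Cheng, Ko, and Swamy~\cite{BCKS} proved that any better constant factor is $\classNP$-hard to achieve. Griesbach, Hoefer, Klimm, and Koglin~\cite{GHKK} asked which restrictions on the network make the problem tractable. For affine costs in which only the offsets depend on the state, they showed that full information revelation is always optimal exactly on the series-parallel networks. Their methods need the equilibrium cost to be piecewise linear in the belief. They observed that both piecewise linearity and the optimality of full revelation fail on two parallel edges once slopes are uncertain or costs are quadratic. They left the efficient computation of near-optimal signals in these two settings as an open problem.

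Both settings are basic in traffic modeling. An accident that closes a lane changes a slope, and the standard travel time functions have degree four. We solve the open problem for single-commodity games. For general state-dependent polynomial costs, we also determine which network structures allow near-optimal signaling.

\subsection{Our Contribution}

All our results concern a single commodity. Costs are polynomials of degree at most a fixed $p\ge1$ with non-negative coefficients, and every coefficient may depend on the state. The states are listed in the input. Neither their number nor the ratio between costs in different states is bounded.

Two parameters of the underlying undirected network govern the problem. The \emph{chain number} is the largest number of doubled edges in series that the network contains as a minor. For the second parameter, take a multigraph and join each of its vertices to the source and to the sink. Applied to a single edge, this gives the Braess network, so we call the edges of the multigraph \emph{bridges}. The \emph{bridge number} is the largest number of bridges in a minor of this form.

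Our main result is a dichotomy for all minor-closed classes of networks (Theorem~\ref{thm:dichotomy}). If both parameters are bounded on the class, optimal public signaling has a PTAS. Otherwise it is $\classNP$-hard to approximate within some absolute constant factor, already for affine costs. The positive case includes parallel edges, extension-parallel networks, and series-parallel networks with paths of bounded length. It also includes classes that are not series-parallel.

The algorithm rests on a statement about the signals themselves. When both parameters are bounded, there is a near-optimal scheme in which every signal rules out all but a constant number of states (Theorem~\ref{thm:sparse}). The proof has a graph-theoretic and a probabilistic part. First, bounded chain and bridge numbers imply that each minimal source--sink cut has few edges that routes can use in both directions (Theorem~\ref{thm:structure}). Second, we sample states in a way that preserves the relevant costs of those edges exactly. A random sample size then keeps most of the remaining costs from growing, however heavy the tails of their distributions are.

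On series-parallel networks, the two settings of the open problem behave very differently. With nonlinear costs and uncertain offsets only, there is a PTAS on \emph{all} series-parallel networks (Theorems~\ref{thm:offsets} and~\ref{thm:ptas}). With affine costs and uncertain slopes and offsets, approximation within $4/3-\eps$ is $\classNP$-hard already on chains of doubled edges (Theorem~\ref{thm:chain}). So the full hardness of general networks appears on a class where, with known slopes, nothing needs to be computed. Finally, neither of our approximation schemes can be made fully polynomial unless $\classP=\classNP$ (Theorem~\ref{thm:nofptas}).

\subsection{Related Work}

\paragraph{Bayesian Persuasion and Sampling.}
The model is that of Kamenica and Gentzkow~\cite{KG}. Replacing a distribution by a small sample goes back to Alth\"ofer~\cite{Alt} and Lipton, Markakis, and Mehta~\cite{LMM}. Cheng et al.~\cite{CCD} applied this idea to signaling and optimized over sampled beliefs with a linear program. We follow their plan. Their guarantees are additive and require bounded payoffs and a Lipschitz, noise-stable objective. These assumptions fail here, because a state of tiny probability can determine the equilibrium.

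\paragraph{Bayesian Persuasion in Congestion Games.}
The closest papers are~\cite{BCKS,GHKK}. Das, Kamenica, and Mirka~\cite{DKM} and Massicot and Langbort~\cite{ML} solve small networks. Zhu and Savla~\cite{ZS} treat polynomial costs by semidefinite relaxations. Vasserman, Feldman, and Hassidim~\cite{VFH} and Nachbar and Xu~\cite{NX} bound what signals can gain. Griesbach et al.~\cite{GHKK2} give a fully polynomial scheme (FPTAS) for an unknown demand with two possible values. We know of no earlier PTAS in this model that allows unboundedly many states and edges, apart from cases where full revelation is optimal.

\paragraph{Network Topology.}
Duffin~\cite{Duf} characterized series-parallel networks by the absence of edges that can be used in both directions, and Milchtaich~\cite{Mil} tied this property to Braess's paradox. Theorem~\ref{thm:structure} is a quantitative relative of Duffin's theorem, in the spirit of results on unavoidable minors of $3$-connected graphs~\cite{OOT,COW}. Comparing two flows along an alternating path, as we do in Lemma~\ref{lem:robust}, is a known technique~\cite{LRTW,LNS}.

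\section{Model and Preliminaries}

A \emph{network} is a loopless undirected multigraph $G=(V,E)$ with terminals $s\ne t$ in which every vertex and edge lies on an $s$--$t$ path. Equivalently, the graph $G+st$ with one more edge between $s$ and $t$ is $2$-connected. Paths are simple, and they ignore directions unless we call them directed.

An \emph{instance on $G$} has a set $A$ of arcs that contains one or both orientations of each edge and contains a directed $s$--$t$ path. This covers both one-way and two-way roads. The instance also has a finite set $\Theta$ of states and a rational prior $\mu^*\in\Delta(\Theta)$. For each arc $e$ and state $\theta$, the cost $c_e^\theta$ is a polynomial of degree at most $p$ with non-negative rational coefficients. Constant costs are allowed. The demand is normalized to $1$, and a \emph{flow} is an $s$--$t$ flow $x\in\R^A_{\ge0}$ of value $1$ unless we name another value.

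For $\nu\in\R^\Theta_{\ge0}$, put
\[
c_e(z\mid\nu)=\sum_{\theta\in\Theta}\nu_\theta c_e^\theta(z),\qquad
\Psi(x\mid\nu)=\sum_{e\in A}\int_0^{x_e}c_e(z\mid\nu)\,\mathrm dz .
\]
A flow $x$ is a \emph{Wardrop equilibrium} for $\nu$ if it uses only shortest directed paths under the lengths $c_e(x_e\mid\nu)$. The equilibria are the minimizers of $\Psi(\cdot\mid\nu)$~\cite{BMW}. We always choose an acyclic one. It decomposes into $s$--$t$ paths, has loads at most $1$, and uses at most one orientation of each edge. All equilibria have the same total cost $C(\nu)$, which is also their shortest path length. Note that $C(\lambda\nu)=\lambda C(\nu)$ for $\lambda\ge0$.

A \emph{belief} is an element of $\Delta(\Theta)$. A \emph{signaling scheme} is a finite family of vectors $\varphi_\sigma\in\R_{\ge0}^\Theta$ with sum $\mu^*$, where $\varphi_{\theta,\sigma}$ is the joint probability of state $\theta$ and signal $\sigma$. Its cost is $\sum_\sigma C(\varphi_\sigma)$. Equivalently, a scheme is a random belief $\hat\mu$ with finitely many values and mean $\mu^*$, and its cost is $\E[C(\hat\mu)]$. Let $\OPT$ be the infimum of these costs. Full information revelation costs $\FI=\sum_\theta\mu^*_\theta C(\chi_\theta)$, where $\chi_\theta$ is a unit vector. We use the following standard bound.

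\begin{proposition}\label{prop:poa}
For every flow $x$ and every $\nu$, we have $C(\nu)\le(p+1)\sum_e x_ec_e(x_e\mid\nu)$. Moreover, $\FI\le(p+1)\OPT$.
\end{proposition}

\begin{proof}
An equilibrium $y$ for $\nu$ satisfies $C(\nu)/(p+1)\le\Psi(y\mid\nu)\le\Psi(x\mid\nu)\le\sum_ex_ec_e(x_e\mid\nu)$. Apply this to $\chi_\theta$ and the equilibrium of a signal $\sigma$. Multiplying by $\varphi_{\theta,\sigma}$ and summing gives the second claim.
\end{proof}

\begin{example}\label{ex:pair}
Suppose that two parallel arcs have believed costs $az+b$ and $bz+a$. Sending $a/(a+b)$ on the first arc equalizes the costs, so the equilibrium cost is
\[
a+b-\frac{ab}{a+b},
\]
where $0/0=0$. With two states and $(a,b)=\nu$, this is Pigou's network with its arcs randomly swapped, as in the permuted-cost model of~\cite{VFH}. Revealing the state costs $1$, whereas the uniform belief costs $3/4$. \hfill$\blacksquare$
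\end{example}

A \emph{minor} of a network is a network obtained by deleting edges and non-terminal vertices and by contracting edges, without identifying $s$ and $t$. A class is \emph{minor-closed} if it contains all minors of its members.

\begin{definition}[Chain number and bridge number]
The \emph{chain} of length $n$ is the series composition of $n$ pairs of parallel edges. The \emph{suspension} of a loopless multigraph $H$ is obtained by adding $s$ and $t$ and joining both to every vertex of $H$. Its \emph{bridges} are the edges of $H$. The \emph{chain number} $\kappa(G)$ is the largest length of a chain that is a minor of $G$. The \emph{bridge number} $\beta(G)$ is the largest number of bridges of a suspension that is a minor of $G$. Each is $0$ if no such minor exists.
\end{definition}

The series-parallel networks are those with $\beta=0$~\cite{Duf}. To prove $\beta(G)\ge n$, it suffices to find disjoint connected vertex sets $S\ni s$, $T\ni t$, and $M_1,\dots,M_k$, such that every $M_i$ is adjacent to both $S$ and $T$ and $n$ edges join different sets $M_i$. We call the $M_i$ \emph{middle sets}.

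\section{Structural Properties}\label{sec:structure}

This section concerns only the undirected network. An edge is \emph{two-way} if $s$--$t$ paths traverse it in both directions, and \emph{one-way} otherwise. A series-parallel network has no two-way edges. A \emph{bond} is a partition of $V$ into connected sets $U\ni s$ and $W\ni t$. Its edges are those between $U$ and $W$. Let $\omega(G)$ be the largest number of two-way edges in a bond. We use three basic facts.

\begin{enumerate}
\item[(B1)] Two disjoint connected sets that contain $s$ and $t$, respectively, extend to a bond.
\item[(B2)] Every edge of a bond is traversed from $U$ to $W$ by some $s$--$t$ path. So an edge that an $s$--$t$ path traverses from $W$ to $U$ is two-way. Hence an $s$--$t$ path crosses at most $\omega$ times from $W$ to $U$, and at most $\omega+1$ times from $U$ to $W$.
\item[(B3)] Every network has a \emph{bipolar orientation}, that is, an acyclic orientation whose only source is $s$ and whose only sink is $t$~\cite{LEC}.
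\end{enumerate}

Let $Q$ be an $s$--$t$ path. An \emph{ear} of $Q$ is a path between two distinct vertices of $Q$ that shares no edge and no further vertex with $Q$. Its \emph{span} is the subpath of $Q$ between its ends. A \emph{fragment} is either an edge outside $Q$ with both ends on $Q$, or a component of $G-V(Q)$ together with its edges to $Q$. The \emph{feet} of a fragment are its vertices on $Q$. Every ear lies in one fragment, and any two feet of a fragment are joined by an ear in it.

\begin{lemma}\label{lem:ears}
Every fragment of an $s$--$t$ path $Q$ has at most $\beta+2$ feet. There is a set $Y$ of at most $\kappa(\beta+1)$ edges of $Q$ that meets the span of every ear.
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_n$ be the feet of a fragment in their order on $Q$, with $n\ge3$. Take $S=Q[s,z_1]$ and $T=Q[z_n,t]$. As middle sets take the rest of $Q$ and the component of the fragment. This shows $n-2\le\beta$.

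Now consider ears with pairwise edge-disjoint spans. One fragment contains at most $\beta+1$ of them. Ears from $k$ different fragments yield, together with $Q$, a chain of length $k$ as a minor. So there are at most $\kappa(\beta+1)$ such ears. For subpaths of a path, the least number of edges that meet all of them equals the largest number of edge-disjoint ones.
\end{proof}

The next lemma shows that paths overlap in few pieces. Put $N=2(\kappa(\beta+1)+1)(\omega+\beta+2)$.

\begin{lemma}\label{lem:paths}
Let $Q$ be an $s$--$t$ path.
\begin{enumerate}
\item[(a)] The two-way edges of $G$ can be covered by $\omega$ many $s$--$t$ paths.
\item[(b)] The edges that $Q$ shares with another $s$--$t$ path $R$ form at most $N$ common subpaths.
\item[(c)] Let $\mathcal P$ be any family of $s$--$t$ paths. The edges that $Q$ and some member of $\mathcal P$ traverse in the same direction can be partitioned into at most $N$ subpaths of $Q$, each of which is traversed in that direction by one member of $\mathcal P$.
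\end{enumerate}
\end{lemma}

\begin{proof}
(a) Order the edges by reachability in a bipolar orientation. For an antichain, let $U$ be the set of vertices from which one of its tails can be reached. Then $(U,V\setminus U)$ is a bond that contains the antichain. So every antichain of two-way edges has size at most $\omega$, and Dilworth's theorem applies.

(b) Let $Y$ be as in Lemma~\ref{lem:ears}. For $g\in Y$, extend the two components of $Q-g$ to a bond, the \emph{bond of $g$}. Every ear that spans $g$ contains an edge of this bond. By (B2), $R$ therefore contains at most $|Y|(2\omega+1)$ ears. Between consecutive ears it follows $Q$.

(c) Cover the edges in question by intervals $I_1,\dots,I_n$, where $I_i=Q[u_i,v_i]$ is a maximal subpath of $Q$ that some $P_i\in\mathcal P$ traverses in the same direction. Choose the cover to be minimal. It suffices to show $n\le N$, because the intervals can then be shortened to a partition. By minimality, we can sort them so that both the $u_i$ and the $v_i$ strictly increase. Also, $I_i$ and $I_{i+2}$ are vertex-disjoint, since $I_{i+1}$ has an edge that lies in neither.

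At most $2|Y|+2$ intervals contain a terminal or an edge of $Y$. Consider the other intervals within one component $J$ of $Q-Y$. By maximality of $I_i$, the path $P_i$ arrives at $u_i$ by an ear and leaves $v_i$ by an ear. No ear has both ends in $J$. Hence ears at different vertices of $J$ lie in different fragments.

If $P_i$ traverses an ear from its later end on $Q$ to its earlier end, then all edges of the ear are two-way. Leaving ears of this kind span the edge just before $J$, and arriving ears of this kind span the edge just after $J$. The bonds of these two edges show that this happens for at most $2\omega$ indices $i$.

For every remaining $i$, the arriving ear comes from the part of $Q$ before $J$, and the leaving ear goes to the part after $J$. Keep every second remaining interval, say $k$ of them. Let $S$ consist of the part before $J$ and the interiors of their arriving ears. Let $T$ consist of the part after $J$ and the interiors of their leaving ears. Cut $J$ into $k$ subpaths that each contain one kept interval, and use these as middle sets. Then $k-1\le\beta$. Altogether $n\le2|Y|+2+(|Y|+1)(2\omega+2\beta+2)\le N$.
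\end{proof}

The main result of this section bounds $\omega$, and hence $N$, in terms of the two excluded minors.

\begin{theorem}\label{thm:structure}
For every $q$ there is a number $f(q)$ such that every network with $\kappa\le q$ and $\beta\le q$ has $\omega\le f(q)$.
\end{theorem}

The proof first treats the case where $G+st$ is $3$-connected. There, a Ramsey argument on ears shows that all but boundedly many edges of a bond are incident with a terminal. Such edges are one-way. The general case follows by induction on $\kappa$ along the decomposition into $3$-connected components. The full proof is in Appendix~\ref{app:structure}.

\section{Sparse Signals}\label{sec:sparse}

A belief $\nu$ is \emph{$(K,\eps)$-splittable} if there is a random belief $\hat\nu$ with finitely many values, each supported on at most $K$ states, such that
\[
\E[\hat\nu]=\nu\qquad\text{and}\qquad\E[C(\hat\nu)]\le(1+\eps)C(\nu).
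\]
If all beliefs are splittable, then any scheme can be refined, at a loss of a factor $1+\eps$, so that each signal leaves at most $K$ states possible.

If $C(\nu)=0$, then Proposition~\ref{prop:poa} gives $C(\chi_\theta)=0$ for all $\theta$ in the support of $\nu$, and $K=1$ suffices. For the rest of this section, we therefore fix a belief $\nu$, scale the costs so that $C(\nu)=1$, and let $x$ be an equilibrium for $\nu$.

\subsection{Bounded Chain and Bridge Numbers}

Let $\kappa,\beta\le q$. In this subsection, $O(\cdot)$ hides constants that depend only on $p$ and $q$. By Theorem~\ref{thm:structure}, $\omega$ and $N$ are $O(1)$. For an arc $e$, an arc set $F$, and a belief $\xi$, define the linear functions
\[
\ell_e(\xi)=c_e(x_e\mid\xi),\qquad\ell_F(\xi)=\sum_{e\in F}\ell_e(\xi).
\]
We begin by choosing vertex potentials whose level sets are bonds.

\begin{lemma}\label{lem:potential}
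There is $\pi\colon V\to[0,1]$ with $\pi_s=0$ and $\pi_t=1$ such that $\pi_w-\pi_v\le\ell_e(\nu)$ for every arc $e=(v,w)$, with equality if $x_e>0$. Moreover, $(\{\pi\le\lambda\},\{\pi>\lambda\})$ is a bond for every $\lambda\in[0,1)$.
\end{lemma}

\begin{proof}
Let $\psi_v$ be the minimum of $1$ and the directed distance from $s$ to $v$ under the lengths $\ell_e(\nu)$. Let $\pi_v$ be the largest $\lambda$ such that some undirected $v$--$t$ path has $\psi\ge\lambda$ on all its vertices. Then $\pi\le\psi$, $\pi_s=0$, and $\pi_t=1$. For an arc $e=(v,w)$ we have $\pi_v\ge\min\{\psi_v,\pi_w\}$. Hence $\pi_w-\pi_v\le\max\{0,\psi_w-\psi_v\}\le\ell_e(\nu)$. An arc with $x_e>0$ lies on a directed $s$--$t$ path of length $1$, which forces equality.

The set $\{\pi>\lambda\}$ is the component of $t$ in $\{\psi>\lambda\}$. The set $\{\psi\le\lambda\}$ is connected, contains $s$, and is adjacent to every other component of $\{\psi>\lambda\}$. So $\{\pi\le\lambda\}$ is connected as well.
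\end{proof}

The \emph{height} of an edge or arc $e$ with ends $v,w$ is $h(e)=|\pi_w-\pi_v|$. The height of a set is the sum of the heights of its members. Integrating over $\lambda$ shows that the two-way edges have total height at most $\omega$. By (B2), an edge along which $\pi$ strictly decreases on some $s$--$t$ path is two-way.

Fix $\delta\in(0,1]$. A list of arcs of total height $H$ can be cut into at most $2H/\delta+1$ consecutive \emph{blocks}, each of which is a single arc or has height at most $\delta$. Indeed, in such a partition with the fewest blocks, any two consecutive blocks have total height more than $\delta$. We form two kinds of blocks.

\begin{itemize}
\item \emph{Path blocks.} Fix a decomposition of $x$ into directed paths. Each has height $1$. Cut each into at most $3/\delta$ blocks.
\item \emph{Two-way blocks.} Cover the two-way edges by $s$--$t$ paths $R_1,\dots,R_\omega$, and assign each two-way edge to one path that contains it. For each $j$ and each of the two directions of $R_j$, form a list in the order of $R_j$. It consists of the arcs that point in this direction, belong to an edge assigned to $R_j$, and strictly increase $\pi$. Cut these $2\omega$ lists into at most $4\omega/\delta$ blocks in total.
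\end{itemize}

Let $\mathcal Z$ be the polytope of all beliefs $\xi$ with
\begin{equation}\label{eq:Z}
\sum_ex_e\ell_e(\xi)=1\qquad\text{and}\qquad\ell_B(\xi)=\ell_B(\nu)\ \text{ for every two-way block }B.
\end{equation}
It contains $\nu$, and its vertices are supported on at most $4\omega/\delta+2$ states. A path of the decomposition is \emph{good} for $\xi$ if $\ell_B(\xi)\le(1+\delta)\ell_B(\nu)$ for each of its path blocks $B$. Otherwise it is \emph{bad}.

The next lemma is the core of the argument. It needs no lower bounds on the costs of one-way edges, and no upper bounds on the costs of unused arcs.

\begin{lemma}\label{lem:robust}
If $\xi\in\mathcal Z$ and the paths that are bad for $\xi$ carry less than $\delta/(2\omega+2)$ units of flow, then $C(\xi)\le1+O(\delta)$.
\end{lemma}

\begin{proof}
Let $y$ be an equilibrium for $\xi$, and let $X$ be the set of arcs on good paths. A \emph{forward step} follows an arc $e\in X$ with $y_e\le(1+\delta)x_e$. A \emph{backward step} goes against an arc $e$ with $y_e>x_e$.

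We claim that such steps lead from $s$ to $t$. Suppose not. Let $U_0$ be the set of reachable vertices, let $W$ be the component of $t$ in $G-U_0$, and let $U=V\setminus W$. This is a bond, and each of its edges has an end in $U_0$. Let $A^+$ and $A^-$ be the sets of arcs that leave and enter $U$. Only bad paths use arcs outside $X$, so (B2) gives $x(A^+\setminus X)<\delta/2$. Since no step leaves $U_0$,
\[
1=y(A^+)-y(A^-)\ge(1+\delta)\,x(A^+\cap X)-x(A^-)=1+\delta\,x(A^+)-(1+\delta)\,x(A^+\setminus X)>1,
\]
a contradiction.

So there is an $s$--$t$ path $Q$ made of such steps. Let $F$ be the set of arcs of $X$ that $Q$ follows. Every $e\in F$ has $y_e\le(1+\delta)x_e$: either the step is a forward step, or $y$ uses the opposite arc and so $y_e=0$. All other steps are backward steps. These include the steps along which $\pi$ strictly decreases, because $\pi$ does not decrease along arcs of $X$. Let $D$ be the set of arcs opposite to the decreasing steps. Their edges are two-way, and $\pi$ rises by $1$ in total along $Q$. Therefore
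\begin{equation}\label{eq:heights}
h(D)\le\omega,\qquad h(F)\le1+h(D).
\end{equation}

Consider the distance from $s$ under the lengths $c_e(y_e\mid\xi)$. Along $e\in F$ it grows by at most $c_e(y_e\mid\xi)\le(1+\delta)^p\ell_e(\xi)$. Along a backward step against $e$ it drops by exactly $c_e(y_e\mid\xi)\ge\ell_e(\xi)\ge0$, because $y$ uses $e$. Summing along $Q$ gives
\begin{equation}\label{eq:alternating}
C(\xi)\le(1+\delta)^p\ell_F(\xi)-\ell_D(\xi).
\end{equation}

By Lemma~\ref{lem:paths}(c), $F$ is a disjoint union of at most $N$ subpaths $I$ of good paths. The blocks of such a path that meet $I$ have total height at most $h(I)+2\delta$. Each of them satisfies $\ell_B(\xi)\le(1+\delta)h(B)$. Hence
\[
\ell_F(\xi)\le(1+\delta)\bigl(h(F)+2N\delta\bigr).
\]

Next, let $I$ be a maximal common subpath of $Q$ and $R_j$. The arcs of $D$ on $I$ whose edges are assigned to $R_j$ are exactly the arcs on $I$ in one list, namely the list of $R_j$ that runs against $Q$ on $I$. They are consecutive in this list. By Lemma~\ref{lem:paths}(b), $D$ is thus a disjoint union of at most $\omega N$ runs of consecutive arcs. The two-way blocks contained in a run miss at most $2\delta$ of its height. Each of them satisfies $\ell_B(\xi)=\ell_B(\nu)\ge h(B)$. Hence
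\[
\ell_D(\xi)\ge h(D)-2\omega N\delta .
\]
With \eqref{eq:heights} and \eqref{eq:alternating}, we obtain
\[
C(\xi)\le(1+\delta)^{p+1}\bigl(1+h(D)+2N\delta\bigr)-h(D)+2\omega N\delta=1+O(\delta).\qedhere
\]
\end{proof}

It remains to sample so that most paths are good. No fixed sample size does this for all cost distributions, since a cost may be concentrated on an event whose probability is about the inverse of the sample size. However, each distribution is harmful for only a few sample sizes on a logarithmic scale.

\begin{lemma}\label{lem:spitzer}
Let $S_k$ be the sum of the first $k$ terms of a sequence of independent, identically distributed, non-negative random variables with finite mean $m$. Then
\[
\sum_{k\ge1}\frac1k\Pr\bigl[S_k>(1+\delta)mk\bigr]\le\ln(1+1/\delta).
\]
\end{lemma}

\begin{proof}
We may assume $m>0$. For any random walk $(T_k)$, the identity of Sparre Andersen and Spitzer states that
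\[
\Pr[T_k\le0\text{ for all }k\ge1]=\exp\Bigl(-\sum_{k\ge1}\tfrac1k\Pr[T_k>0]\Bigr);
\]
see~\cite{Spi} and \cite[Section~XII.7]{Fel}. Take $T_k=S_k-(1+\delta)mk$. The averages $S_k/k$ form a non-negative reverse martingale. By Doob's maximal inequality, $\Pr[\sup_kS_k/k>(1+\delta)m]\le1/(1+\delta)$. So the left-hand side of the identity is at least $\delta/(1+\delta)$.
\end{proof}

\begin{theorem}\label{thm:sparse}
For all $p$, $q$, and $\eps>0$ there is a $K$ with the following property. In every instance of degree at most $p$ on a network with $\kappa,\beta\le q$, every belief is $(K,\eps)$-splittable.
\end{theorem}

\begin{proof}
Write $\nu$ as the mean of a distribution on the vertices of $\mathcal Z$. Let $H_M=\sum_{k\le M}1/k$. Draw $k\in\{1,\dots,M\}$ with probability $1/(kH_M)$, and let $\hat\nu$ be the average of $k$ independent vertices from this distribution. Then $\hat\nu\in\mathcal Z$ and $\E[\hat\nu]=\nu$. The support of $\hat\nu$ has size at most $K=M(4f(q)/\delta+2)$.

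Apply Lemma~\ref{lem:spitzer} to the values of $\ell_B$ at the sampled vertices. It shows that a given path block violates $\ell_B(\hat\nu)\le(1+\delta)\ell_B(\nu)$ with probability at most $\ln(1+1/\delta)/H_M$. So the expected flow on bad paths is at most $3\ln(1+1/\delta)/(\delta H_M)$. Choose $M$ so that this is at most $\delta^2/(2f(q)+2)$.

By Markov's inequality, Lemma~\ref{lem:robust} applies to $\hat\nu$ with probability at least $1-\delta$. In any case, \eqref{eq:Z} and Proposition~\ref{prop:poa} give $C(\hat\nu)\le p+1$. Thus $\E[C(\hat\nu)]\le1+O(\delta)$, which is at most $1+\eps$ for a suitable $\delta$.
\end{proof}

\subsection{State-Based Offsets in Series-Parallel Networks}

An instance has \emph{state-based offsets} if $c_e^\theta(z)=g_e(z)+b_e^\theta$ with polynomials $g_e$ that do not depend on the state. For these instances, series-parallel networks need no bound on the chain number. The reason is that the curvature of $\Psi$ is then the same for all beliefs. This lets us predict the equilibrium of one sample from that of an independent sample.

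\begin{theorem}\label{thm:offsets}
For all $p$ and $\eps>0$ there is a $K$ with the following property. In every instance of degree at most $p$ with state-based offsets on a series-parallel network, every belief is $(K,\eps)$-splittable.
\end{theorem}

\begin{proof}
All edges are one-way. Arcs that point against the direction of their edge lie on no directed $s$--$t$ path, so we delete them. Fix $\eta\in(0,1]$.

Let $\nu_k$ be the empirical distribution of $k$ independent states drawn from $\nu$, and let $v_k=\E[\min_y\Psi(y\mid\nu_k)]$. Then $0\le v_k\le\Psi(x\mid\nu)\le1$. So some power of two $k\le K=2^{\lceil\eta^{-3}\rceil}$ satisfies $v_{2k}-v_k\le\eta^3$. Let $\nu'$ and $\nu''$ be independent copies of $\nu_k$. Let $y'$, $y''$, and $z$ be equilibria for $\nu'$, $\nu''$, and $(\nu'+\nu'')/2$, each chosen as a function of its belief. Put
\[
D'_e=\int_{y'_e}^{z_e}\bigl(g_e(u)-g_e(y'_e)\bigr)\,\mathrm du\ge0,
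\]
and define $D''_e$ in the same way from $y''$. The equilibrium condition for $y'$ gives $\Psi(z\mid\nu')-\Psi(y'\mid\nu')\ge\sum_eD'_e$, and likewise for $y''$. Adding the two inequalities yields
\begin{equation}\label{eq:bregman}
\E\Bigl[\sum_e(D'_e+D''_e)\Bigr]\le2(v_{2k}-v_k)\le2\eta^3 .
\end{equation}

Decompose the signed flow $(1+\eta)x-y''$, which has value $\eta$, into cycles and $s$--$t$ paths that follow its signs. Since all edges are one-way, the paths use only arcs on which it is positive. Scaling the paths by $1/\eta$ gives a flow $w$ that depends only on $\nu''$. It satisfies $w_e\le2x_e/\eta$, and $w_e>0$ implies $y''_e<(1+\eta)x_e$.

Consider an arc with $w_e>0$. Put $a=\eta x_e>0$ and $u=\max\{z_e-a,x_e\}$. Since $g_e$ is non-decreasing,
\[
D'_e\ge a\bigl(g_e(y'_e)-g_e(z_e+a)\bigr),\qquad\text{and}\qquad D''_e\ge a\bigl(g_e(z_e-a)-g_e(y''_e)\bigr)\ \text{ if }z_e\ge a.
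\]
The second inequality gives $g_e(u)\le g_e((1+\eta)x_e)+D''_e/a$. Since $z_e+a\le(1+2\eta)u$, the first gives $g_e(y'_e)\le(1+2\eta)^pg_e(u)+D'_e/a$. Together,
\begin{equation}\label{eq:arcwise}
w_eg_e(y'_e)\le(1+2\eta)^{2p}\Bigl(w_eg_e(x_e)+\frac2{\eta^2}(D'_e+D''_e)\Bigr).
\end{equation}

As $C(\nu')$ is a shortest path length, $C(\nu')\le\sum_ew_e\bigl(g_e(y'_e)+\sum_\theta\nu'_\theta b_e^\theta\bigr)$. The flow $w$ is independent of $\nu'$. So in expectation we may replace $\nu'$ by $\nu$ in the offset term. Moreover, $w$ uses only arcs with $x_e>0$, so $\sum_ew_ec_e(x_e\mid\nu)=1$. With \eqref{eq:bregman} and \eqref{eq:arcwise}, we get $\E[C(\nu')]\le(1+2\eta)^{2p}(1+4\eta)$. This is at most $1+\eps$ for a suitable $\eta$.
\end{proof}

\section{Computing Near-Optimal Signaling Schemes}\label{sec:compute}

\subsection{Approximation Schemes}

\begin{theorem}\label{thm:ptas}
For every fixed degree $p$, optimal public signaling has a PTAS
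\begin{enumerate}
\item[(a)] for all instances on networks with $\kappa,\beta\le q$, for every fixed $q$, and
\item[(b)] for all instances with state-based offsets on series-parallel networks.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a rational $\eps\in(0,1/2]$, and take $K$ from Theorem~\ref{thm:sparse} or~\ref{thm:offsets}. We compute a scheme of cost $(1+O(\eps))\OPT$, where the hidden constant depends only on $p$.

\emph{A lower bound.} If every state in the support of $\mu^*$ has a directed $s$--$t$ path whose costs are identically zero, we reveal the state. Otherwise, take a state in the support without such a path. Some path carries at least $1/|A|$ units of its equilibrium flow. So its equilibrium cost is at least $|A|^{-p}$ times the least positive coefficient. By Proposition~\ref{prop:poa}, we can compute a rational $L$ of polynomial encoding length with $0<L\le\OPT$. Put $\bar c=\sum_{\theta,e}c_e^\theta(1)$ and $\tau=\eps^2L/\bar c$.

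\emph{A proxy for $C$.} The equilibrium cost is the derivative of the minimum of $\Psi$ with respect to the demand~\cite{CDS}, and we use a difference quotient. Let $\Psi^*(\xi,d)$ be the minimum of $\Psi(\cdot\mid\xi)$ over flows of value $d$. Put $C^+(\xi)=\bigl(\Psi^*(\xi,1+\eps)-\Psi^*(\xi,1)\bigr)/\eps$. If $y$ is an equilibrium for $\xi$, then by convexity every flow $w$ of value $1+\eps$ satisfies
\[
\Psi(w\mid\xi)-\Psi(y\mid\xi)\ge\sum_ec_e(y_e\mid\xi)(w_e-y_e)\ge\eps C(\xi).
\]
For $w=(1+\eps)y$, the left-hand side is at most $\eps(1+\eps)^pC(\xi)$. Hence $C\le C^+\le(1+\eps)^pC$.

\emph{Rounding.} Let $\Gamma$ be the set of vectors in $\R_{\ge0}^\Theta$ with at most $K$ non-zero entries, each of the form $(1-\eps^2)^j\ge\tau$ with an integer $j\ge0$. This set has polynomial size and contains the unit vectors. A belief $\xi$ with support size at most $K$ rounds down to some $\gamma\in\Gamma$ with $(1-\eps^2)\xi-\tau\mathbf 1\le\gamma\le\xi$. Then $\Psi^*(\gamma,1+\eps)\le\Psi^*(\xi,1+\eps)$ and $\Psi^*(\gamma,1)\ge(1-\eps^2)\Psi^*(\xi,1)-\tau\bar c$. As $\Psi^*(\xi,1)\le C(\xi)$, it follows that
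\begin{equation}\label{eq:round}
C^+(\gamma)\le\bigl((1+\eps)^p+\eps\bigr)C(\xi)+\eps L .
\end{equation}

\emph{The linear program.} For every $\gamma\in\Gamma$, convex programming~\cite{GLS} yields in polynomial time a rational $\tilde C(\gamma)$ between $C^+(\gamma)$ and $C^+(\gamma)+\eps L$. We solve
\[
\text{Min. }\sum_{\gamma\in\Gamma}z_\gamma\tilde C(\gamma)\qquad\text{s.t. }\sum_{\gamma\in\Gamma}z_\gamma\gamma=\mu^*,\quad z\ge0 .
\]
The vectors $z_\gamma\gamma$ form a signaling scheme whose cost is at most the objective value.

To bound this value, take a scheme of cost at most $(1+\eps)\OPT$. Split each of its beliefs, and round the resulting beliefs down. By \eqref{eq:round}, the rounded vectors contribute at most $(1+O(\eps))\OPT$. The part $r$ of the prior that they leave over satisfies $0\le r\le\eps^2\mu^*+\tau\mathbf 1$ and $\sum_\theta r_\theta\le1$. Covering $r$ by unit vectors contributes at most $(1+\eps)^p(\eps^2\FI+\tau\bar c)+\eps L$. By Proposition~\ref{prop:poa}, this is $O(\eps)\OPT$.
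\end{proof}

\subsection{Hardness}

In the reductions we specify believed costs directly. Any rational affine function of the belief that is non-negative on $\Delta(\Theta)$ can serve as a coefficient, since its values at the unit vectors define the coefficients in the states. The prior is always uniform. We write $(u)_+=\max\{u,0\}$.

\begin{theorem}\label{thm:chain}
For every $\eps>0$, it is $\classNP$-hard to approximate $\OPT$ within a factor of $4/3-\eps$ for affine instances on chains.
\end{theorem}

\begin{proof}
By a theorem of Dinur, Khot, Perkins, and Safra~\cite{DKPS}, for every integer $k\ge3$ and every $\zeta>0$ it is $\classNP$-hard to distinguish the following cases for a graph on $n$ vertices:
\begin{itemize}
\item \textsc{Yes}: some $k$ disjoint independent sets cover at least $(1-\zeta)n$ vertices;
\item \textsc{No}: every independent set has fewer than $2n/k^2$ vertices.
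\end{itemize}
Fix a large integer $r$, and take $k=r^2$, $\zeta=1/r$, and $m=\lfloor n/r^3\rfloor$. We may assume $m\ge n/(2r^3)$.

The states are the pairs $(v,i)$ of a vertex $v$ and an index $i\in\{1,\dots,m\}$. Two distinct states \emph{conflict} if their vertices are equal or adjacent. For a belief $\nu$, put $a_i=\sum_v\nu_{(v,i)}$. The chain has two kinds of arc pairs.
\begin{itemize}
\item For each $(i,j)\in\{1,\dots,m\}^2$, a pair with costs $(a_iz+a_j)/(2m)$ and $(a_jz+a_i)/(2m)$.
\item For each two conflicting states $\theta,\theta'$, a pair with constant costs $M\nu_\theta$ and $M\nu_{\theta'}$, where $M=rnm$.
\end{itemize}
Equilibrium costs add up in series. So Example~\ref{ex:pair} gives
\[
C(\nu)=1-\frac1{2m}\sum_{i,j}\frac{a_ia_j}{a_i+a_j}+M\sum_{\{\theta,\theta'\}\text{ conflicting}}\min\{\nu_\theta,\nu_{\theta'}\}.
\]

In the \textsc{Yes} case, let $I$ be one of the independent sets, and suppose $|I|\ge m$. For an injective map $\iota\colon\{1,\dots,m\}\to I$, the uniform belief on the states $(\iota(i),i)$ costs $3/4$. The average of these beliefs over all $\iota$ is uniform on $I\times\{1,\dots,m\}$. The states not handled in this way have total probability at most $\zeta+km/n\le2/r$. We reveal them, and each costs at most $1$. Thus $\OPT\le3/4+2/r$.

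In the \textsc{No} case, consider any belief $\nu$, and call $\theta$ \emph{heavy} if $\nu_\theta>1/M$. If two heavy states conflict, then $C(\nu)>1$. Otherwise there are fewer than $2n/r^4\le4m/r$ heavy states. Let $J$ be the set of their indices. The other states have total probability at most $nm/M=1/r$. Therefore
\[
\sum_{i,j}\frac{a_ia_j}{a_i+a_j}\le\sum_{i\in J}\sum_ja_j+\sum_{i\notin J}ma_i\le\frac{5m}r .
\]
So every belief costs at least $1-3/r$, and hence $\OPT\ge1-3/r$. The ratio between the two cases tends to $4/3$ as $r$ grows.
\end{proof}

The factor $4/3$ is best possible, since full revelation achieves it~\cite{BCKS}. We turn to suspensions, where a single reduction handles three families.

\begin{theorem}\label{thm:susp}
Let $(H_n)_{n\ge1}$ be one of the following families: $n$ parallel edges, the star with $n$ edges, or the matching with $n$ edges. It is $\classNP$-hard to approximate $\OPT$ within a factor of $1+10^{-8}$ for affine instances on the suspensions of the graphs $H_n$.
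\end{theorem}

\begin{proof}
\emph{The game.} The graph $H_n$ is bipartite, say with sides $V_1$ and $V_2$. Put $\eta=1/4000$. For $u\in V_1$, the arc $(s,u)$ has cost $2nz/\deg(u)$ and the arc $(u,t)$ has cost $2$. For $v\in V_2$, the arc $(s,v)$ has cost $2$ and the arc $(v,t)$ has cost $2nz/\deg(v)$. Degrees refer to $H_n$. Bridge $j$ is directed from $V_1$ to $V_2$ and has cost $(n/\eta)(1+a_j)z+b_j$. Here $a_j,b_j\ge0$ are linear functions of the belief $\nu$, chosen below.

Let $F\in[0,\eta]$ solve
\[
F=\sum_{j=1}^n\frac\eta n\cdot\frac{(1-F-b_j)_+}{1+a_j}.
\]
Send the $j$th summand over bridge $j$. Send $(1+F)\deg(u)/(2n)$ over each arc $(s,u)$, and $(1+F)\deg(v)/(2n)$ over each arc $(v,t)$. Flow conservation determines the loads of the arcs of cost $2$. They are non-negative, because each bridge carries at most $\eta/n$. The flow has value $(1+F)-F=1$. The potentials $0$, $1+F$, $2$, and $3+F$ on $s$, $V_1$, $V_2$, and $t$ show that it is an equilibrium. So $C(\nu)=3+F$, and
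\begin{equation}\label{eq:susp}
3+\eta\Lambda(\nu)-\eta^2\le C(\nu)\le3+\eta\Lambda(\nu),\qquad\text{where }\Lambda(\nu)=\frac1n\sum_j\frac{(1-b_j)_+}{1+a_j}.
\end{equation}

\emph{The encoding.} We are given a list of $4$-element subsets of $\{1,\dots,m\}$. A vector $\alpha\in\{0,1\}^m$ \emph{splits} a set if it takes both values on it. H\r{a}stad~\cite{Has} showed that it is $\classNP$-hard to distinguish lists in which all sets can be split at once from lists in which at most a $9/10$ fraction can.

The states are $(i,+)$ and $(i,-)$ for $i\le m$. Put $w_i=m\nu_{(i,+)}$ and $\bar w_i=m\nu_{(i,-)}$. Each set $S$ of the list gets $22$ bridges, with the following pairs $(b_j,a_j)$:
\begin{itemize}
\item for each $i\in S$, one bridge with $(w_i,\bar w_i)$ and four bridges with $(w_i+\bar w_i,0)$;
\item one bridge with $(\sum_{i\in S}w_i,0)$ and one with $(\sum_{i\in S}\bar w_i,0)$.
\end{itemize}
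Put $u_i=1-w_i-\bar w_i$. Then $22\Lambda(\nu)$ is the average over the sets $S$ of
\[
\Lambda_S=\sum_{i\in S}\rho_i+\Bigl(1-\sum_{i\in S}w_i\Bigr)_++\Bigl(1-\sum_{i\in S}\bar w_i\Bigr)_+,\qquad\rho_i=\frac{(1-w_i)_+}{1+\bar w_i}+4(u_i)_+ .
\]
We compare $\rho_i$ with the affine function $\lambda_i=(1-w_i)/2+2u_i$. Under every scheme, $w_i$ and $\bar w_i$ have mean $1/2$. So $\sum_{i\in S}\lambda_i$ has mean $1$.

\emph{Completeness.} Let $\alpha$ split all sets. Use the two beliefs with $(w,\bar w)=(\alpha,\mathbf 1-\alpha)$ and $(w,\bar w)=(\mathbf 1-\alpha,\alpha)$, each with probability $1/2$. Both have $\Lambda_S=\sum_{i\in S}\lambda_i$ for all $S$. By \eqref{eq:susp}, $\OPT\le3+\eta/22$.

\emph{Soundness.} For an arbitrary belief, let $\alpha_i=1$ if $w_i\ge1/2$ and $\alpha_i=0$ otherwise. Put $d_i=|w_i-\alpha_i|+|u_i|$. We claim that $\rho_i-\lambda_i\ge d_i/8$. If $w_i>1$, then $\rho_i-\lambda_i=(w_i-1)/2+2|u_i|$, and the claim holds. If $w_i\le1$, then the first term of $\rho_i$ is $1$-Lipschitz in $\bar w_i$. Comparing with $\bar w_i=1-w_i$ gives
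\[
\rho_i-\lambda_i\ge\frac{1-w_i}{2-w_i}-\frac{1-w_i}2+|u_i|\ge\frac{w_i(1-w_i)}4+|u_i|\ge\frac{d_i}8 .
\]

Hence $\Lambda_S\ge\sum_{i\in S}\lambda_i$ for every $S$. If $\alpha$ does not split $S$, then $w_i\le d_i$ for all $i\in S$, or $\bar w_i\le d_i$ for all $i\in S$. With $d=\sum_{i\in S}d_i$, we then have $\Lambda_S-\sum_{i\in S}\lambda_i\ge d/8+(1-d)_+\ge1/8$.

So if every $\alpha$ leaves at least a tenth of the sets unsplit, then $22\Lambda$ has mean at least $1+1/80$ under every scheme. By \eqref{eq:susp}, $\OPT\ge3+\eta/22+\eta/1760-\eta^2$. This exceeds $(1+10^{-8})(3+\eta/22)$.
\end{proof}

The next result shows that exact optimization is hard in both settings of Theorem~\ref{thm:ptas}. Its proof is in Appendix~\ref{app:compute}.

\begin{theorem}\label{thm:nofptas}
Unless $\classP=\classNP$, there is no FPTAS (a) for affine instances on parallel edges, or (b) for instances of degree two with state-based offsets on chains.
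\end{theorem}

\subsection{The Dichotomy}

We can now prove our main result. By the \emph{four families} we mean the chains and the suspensions of parallel edges, of stars, and of matchings.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal G$ be a minor-closed class of networks, and fix $p\ge1$.
\begin{enumerate}
\item[(a)] If $\mathcal G$ omits a member of each of the four families, then $\kappa$ and $\beta$ are bounded on $\mathcal G$, and optimal public signaling has a PTAS for instances of degree at most $p$ on $\mathcal G$.
\item[(b)] Otherwise, it is $\classNP$-hard to approximate $\OPT$ within a factor of $1+10^{-8}$, already for affine instances on $\mathcal G$. If $\mathcal G$ contains all chains, the same holds for every factor below $4/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each family, smaller members are minors of larger ones. So in case (a) there is an $n$ such that $\mathcal G$ omits the $n$th member of every family. Then $\kappa<n$ on $\mathcal G$. A loopless multigraph with at least $2n^3$ edges contains $n$ parallel edges, a star with $n$ edges, or a matching with $n$ edges. The suspension of a subgraph is a minor of the suspension of the whole graph. Hence $\beta<2n^3$ on $\mathcal G$, and Theorem~\ref{thm:ptas}(a) applies. Case (b) follows from Theorems~\ref{thm:chain} and~\ref{thm:susp}.
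\end{proof}

For a minor-closed class of series-parallel networks and affine costs, only the two extremes occur. Either the problem has a PTAS, or it is $\classNP$-hard to improve on the guarantee of full revelation by any constant.

\section{Discussion}

We have classified the minor-closed classes of single-commodity networks on which near-optimal public signals can be computed for state-dependent polynomial costs. There are two sources of hardness: many route choices in series, and many Braess bridges side by side. When both are absent, a near-optimal principal only needs to announce a constant number of candidate states together with their probabilities.

Several questions remain. Our bounds on the support size $K$ are exponential in a power of $1/\eps$, so the algorithms settle the complexity of the problem but are not practical. We do not know whether a polynomial bound on $K$ holds. We have not optimized the constant in Theorem~\ref{thm:susp}, and the exact thresholds for the three families of suspensions are open. Theorem~\ref{thm:offsets} shows that the boundary moves when only offsets are uncertain, and we have not located it beyond series-parallel networks. Finally, our algorithms do not cover several commodities.

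\appendix

\section{Deferred Proofs from Section~\ref{sec:structure}}\label{app:structure}

We prove Theorem~\ref{thm:structure}. Throughout, \emph{bounded} means bounded by a function of $q$, where $\kappa,\beta\le q$. A network $G$ is \emph{prime} if $G+st$ is simple and $3$-connected. An edge is \emph{inner} if it is incident with neither terminal. Two-way edges are inner.

\subsection{Two-Way Edges}

The first lemma is essentially known~\cite{Duf,Sey}. We include a short proof.

\begin{lemma}\label{lem:braess}
If $e$ is a two-way edge of $G$, then $G$ has the Braess network as a minor, with $e$ as its bridge.
\end{lemma}

\begin{proof}
Let $e=uv$, and take the roots $(r_1,r_2,r_3,r_4)=(s,u,t,v)$, with indices modulo $4$. The two $s$--$t$ paths through $e$ give paths $P_i$ from $r_i$ to $r_{i+1}$ such that $P_i$ and $P_{i+2}$ are disjoint. We show by induction on the size of the graph that such paths yield disjoint connected sets $B_i\ni r_i$ with $B_i$ adjacent to $B_{i+1}$. This proves the lemma.

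Delete everything outside the four paths. If a vertex lies on only one path, contract it into a neighbor on that path. So we may assume that every vertex lies on exactly two paths $P_{i-1}$ and $P_i$, and we give it color $i$. Then $P_i$ visits exactly the vertices of colors $i$ and $i+1$.

Call a coloring \emph{valid} if each $r_i$ has color $i$ and any two consecutive colors induce a connected graph. A valid coloring yields four paths as above. It stays valid when we contract an edge whose ends have the same color. By induction, it suffices to find a valid coloring with such an edge.

If the present coloring has none, then the colors alternate on every $P_i$. So all color classes have the same size. If this size is $1$, the roots form the required cycle. Otherwise, for all $i$ at once, recolor the non-root vertices of color $i+1$ with color $i$. The new colors $i$ and $i+1$ consist of $r_i$, $r_{i+1}$, and the interior of $P_{i+1}$. This interior is adjacent to $r_{i+1}$, and it contains the neighbor of $r_i$ on $P_i$. So the new coloring is valid, and that neighbor now has the color of $r_i$.
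\end{proof}

\subsection{Prime Networks}

In a prime network, every $s$--$t$ path has at least three vertices. So by $3$-connectivity, every fragment that is not a single edge has at least three feet.

\begin{lemma}\label{lem:degree}
In a prime network, every vertex $v\notin\{s,t\}$ has degree at most $d=(\beta+2)^2$.
\end{lemma}

\begin{proof}
The graph $G-v$ is a network. Order the neighbors of $v$ by reachability in a bipolar orientation of $G-v$. Pairwise comparable neighbors lie on one $s$--$t$ path and are feet of one fragment. By Lemma~\ref{lem:ears}, there are at most $\beta+2$ of them.

Let $z_1,\dots,z_n$ be pairwise incomparable neighbors, with $n\ge3$. Let $S$ consist of $z_1$ and all proper ancestors of the $z_i$. Let $T$ consist of $z_2$ and all proper descendants of the $z_i$. The middle sets $\{v\},\{z_3\},\dots,\{z_n\}$ show that $n-2\le\beta$. Dilworth's theorem completes the proof.
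\end{proof}

\begin{lemma}\label{lem:teeth}
Let $P$ be an $s$--$t$ path in a prime network. The number of inner edges that are not on $P$ but have an end on $P$ is bounded.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:ears} and~\ref{lem:degree}, each fragment contains at most $(\beta+2)d$ such edges. So it suffices to bound the number of fragments that contain one.

Suppose that such a fragment has only one foot in the interior of $P$. Then it is not a single edge, so $s$ and $t$ are also among its feet. Take the interior of $P$ and the components of these fragments as middle sets. This shows that there are at most $\beta$ of them.

In each remaining fragment, choose an ear between two interior vertices of $P$. By Lemma~\ref{lem:degree}, a fraction of at least $1/(2d)$ of these ears can be chosen pairwise vertex-disjoint. The spans of any two of them are disjoint, crossing, or nested. By Ramsey's theorem, it suffices to bound the size of a family in which all pairs are of the same kind. Disjoint spans give a chain, so such a family has at most $\kappa$ members. For the other two kinds, we write $<$ for the order on $P$ and use the following claim.

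\begin{quote}
$(*)$ Let two ears from different fragments have ends $a,b$ and $a',b'$, where $a<a'<b<b'$. Let $g$ be an edge of $P[a',b]$. Then fewer than $\beta$ further fragments contain an ear that spans $g$ and has both ends strictly between $a$ and $b'$.
\end{quote}

To prove $(*)$, let $S$ be $P[s,a]$ together with the interior of the first ear. Let $T$ be $P[b',t]$ together with the interior of the second. The edge $g$ divides the rest of $P$ into two middle sets. They are joined by $g$ and, after contraction, by each further ear.

Consider $n$ pairwise crossing ears, with ends $a_1<\dots<a_n<b_1<\dots<b_n$. Apply $(*)$ to the first and the last ear, with $g$ the edge after $a_n$. This gives $n-2<\beta$.

Finally, consider $n$ nested ears, with ends $a_1<\dots<a_n<b_n<\dots<b_1$. We call them \emph{rungs}. Put $r=\beta+1$, and take $Y$ from Lemma~\ref{lem:ears}. If $n$ exceeds a suitable bound, there is an index $i$ with $r<i\le n-r$ such that neither $P[a_{i-r},a_{i+r}]$ nor $P[b_{i+r},b_{i-r}]$ contains an edge of $Y$.

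The graph $G+st-\{a_i,b_i\}$ is connected. So some ear $Z$ has one end $w$ strictly between $a_i$ and $b_i$ and its other end $z$ outside $P[a_i,b_i]$. By symmetry, assume $z<a_i$. At most one rung lies in the fragment of $Z$. We distinguish two cases.

\emph{First case: $z<a_{i-r}$.} The ear $Z$ crosses the rungs $i-r,\dots,i$, and at least $r$ of them lie in other fragments. Apply $(*)$ to $Z$ and the outermost of these, with $g$ the edge after $a_i$. The other $r-1=\beta$ rungs contradict $(*)$.

\emph{Second case: $z\ge a_{i-r}$.} No ear has both ends in $P[a_{i-r},a_{i+r}]$. So $w>a_{i+r}$. For the same reason, $z$ and $a_i$ are not feet of one fragment, so rung $i$ is not in the fragment of $Z$. Apply $(*)$ to $Z$ and rung $i$, with $g$ the edge after $a_{i+r}$. At least $\beta$ of the rungs $i+1,\dots,i+r$ lie in further fragments, which contradicts $(*)$.
\end{proof}

\begin{lemma}\label{lem:prime}
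In a prime network, the number of inner edges in a bond is bounded.
\end{lemma}

\begin{proof}
Take spanning trees of the two sides of the bond, rooted at $s$ and $t$. A \emph{branch} is a component of one of these trees after its root is removed. Each inner bond edge $e$ joins two branches. Together with the trees, it defines an $s$--$t$ path $P_e$ whose interior lies in these two branches.

Suppose that $k$ inner bond edges meet $2k$ different branches. The interiors of their paths are disjoint connected sets that are adjacent to $s$ and $t$. Since $G-\{s,t\}$ is connected, they extend to a partition of it into $k$ middle sets, joined by at least $k-1$ edges. So $k\le\beta+1$. A maximal such family shows that $2\beta+2$ branches meet all inner bond edges.

Let one branch meet $n$ of them. Take the tree paths from the top of the branch to these edges, and attach the edges themselves as $n$ separate leaves. In the resulting rooted tree, every vertex has at most $d$ children. So the path to some leaf edge $e$ passes at least $\log_dn$ vertices with two or more children. Each of these vertices supplies a different inner edge that is not on $P_e$ but has an end on $P_e$. By Lemma~\ref{lem:teeth}, $n$ is bounded.
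\end{proof}

\begin{lemma}\label{lem:oneway}
Let $e$ be a one-way edge of a prime network, and let $P$ be an $s$--$t$ path through $e$. Then $P$ has an ear whose span does not contain $e$.
\end{lemma}

\begin{proof}
Suppose that every ear spans $e$. Then no fragment has three feet. So all fragments are single edges, and $P+st$ is a Hamiltonian cycle. If two chords had ends $a<a'<b<b'$, then the path $s,\dots,a,b,\dots,a',b',\dots,t$ would traverse $e$ in the other direction. So no two chords cross, and $G+st$ is outerplanar. It therefore has a vertex of degree two, which contradicts $3$-connectivity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}

Suppose that $G$ arises from a network $H$ by substituting a network $G_e$ for each edge $e$. Then $H$ and all $G_e$ are minors of $G$, up to swapping terminals. Fix a bond of $G$. It induces a bond of $H$. Its edges lie in the networks $G_e$ for the edges $e$ of the induced bond, and they form a bond in each of these networks. We count the contributions as follows.

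\begin{enumerate}
\item[(i)] Let $e$ be two-way in $H$. By Lemma~\ref{lem:braess}, $G$ has a minor in which $G_e$ replaces the bridge of the Braess network. Contracting both sides of the bond of $G_e$ shows that this bond has at most $q$ edges.
\item[(ii)] Let $e$ be one-way in $H$. An edge of $G_e$ that is two-way in $G$ is then two-way in $G_e$. So $G_e$ contributes at most $\omega(G_e)$ two-way edges. Moreover, at most $q$ edges $e$ of the induced bond have $\omega(G_e)>0$. Indeed, contracting both sides of the induced bond puts these networks in parallel, and Lemma~\ref{lem:braess} then gives the suspension of a matching.
\end{enumerate}

Call $G$ \emph{rigid} if it arises in this way from a prime network $H$. By Tutte's decomposition~\cite{Tut} of $G+st$, every network with at least two edges is rigid or is a series or parallel composition of two smaller networks. Hence every network arises from a series-parallel network by substituting rigid networks for some of its edges.

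Let $\gamma$ be the bound of Lemma~\ref{lem:prime}. Put $w_{-1}=0$ and $w_k=q^2(\gamma+w_{k-1})$. We show by induction on $k\le q$ that $\kappa(G)\le k$ and $\beta(G)\le q$ imply $\omega(G)\le w_k$. For $k=-1$, there is no such network.

First let $G$ be rigid. The induced bond of $H$ has at most $\gamma$ two-way edges, since these are inner. For a one-way edge $e$, Lemma~\ref{lem:oneway} gives a minor of $G$ in which $G_e$ is in series with a pair of parallel edges. So $\kappa(G_e)\le k-1$, and $\omega(G_e)\le w_{k-1}$ by induction. By (i) and (ii), $\omega(G)\le q\gamma+qw_{k-1}$.

For general $G$, take $H$ series-parallel and each $G_e$ either rigid or a single edge. All edges of $H$ are one-way. So (ii) gives $\omega(G)\le q(q\gamma+qw_{k-1})=w_k$. The theorem follows with $f(q)=w_q$. \qed

\section{Deferred Proofs from Section~\ref{sec:compute}}\label{app:compute}

\subsection{Proof of Theorem~\ref{thm:nofptas}}

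We reduce from $3$-coloring a graph on $m$ vertices. The states are the pairs $(v,i)$ of a vertex and a color. For a belief $\nu$, put $a_v=\sum_i\nu_{(v,i)}$.

Suppose that the graph has a proper coloring. The uniform beliefs on this coloring and on its two cyclic shifts average to the prior. All three satisfy $a_v=1/m$ for every $v$, and $\min\{\nu_{(u,i)},\nu_{(v,i)}\}=0$ for every edge $uv$ and color $i$.

Suppose that it has none. Then every belief satisfies
\begin{equation}\label{eq:violation}
|a_v-1/m|\ge\frac1{2m}\ \text{ for some }v,\qquad\text{or}\qquad\min\{\nu_{(u,i)},\nu_{(v,i)}\}\ge\frac1{6m}\ \text{ for some edge $uv$ and color $i$}.
\end{equation}
Indeed, if the first alternative fails, then every vertex has a color of probability at least $1/(6m)$. These colors cannot form a proper coloring.

\emph{Part (a).} We define $n$ pairs $(y_j,y'_j)$ of affine functions of $\nu$. For each vertex $v$, take $y_j=y'_j=(a_v-1/m)/4$. For each edge $uv$ and color $i$, take $y_j=\nu_{(u,i)}/4$ and $y'_j=\nu_{(v,i)}/4$. Then $|y_j|,|y'_j|\le1/4$ and $y_jy'_j\ge0$. The network consists of $2n$ parallel arcs, with costs
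\[
2n(1+y_j)z+1-(y_j+y'_j)\qquad\text{and}\qquad2n(1-y_j)z+1+(y_j+y'_j)\qquad(j=1,\dots,n).
\]
At a common cost $L\ge2$, both arcs of pair $j$ carry positive flow. Their total flow is
\[
\frac1n+\frac{L-2-y_jy'_j}{n(1-y_j^2)}.
\]
So $C(\nu)-2$ is the weighted average of the products $y_jy'_j$, with weights $1/(1-y_j^2)\in[1,2]$. If the graph is $3$-colorable, then $\OPT=2$. Otherwise \eqref{eq:violation} gives $\OPT\ge2+1/(2n(24m)^2)$.

\emph{Part (b).} We use the quadratic example of~\cite{GHKK} as a gadget. Two parallel arcs with costs $z^2+a$ and $z^2+b$, where $|a-b|\le1$, have equilibrium cost $1/4+(a+b)/2+(a-b)^2/4$. The chain has one such pair with $(a,b)=(a_v,1/m)$ for each vertex $v$. For each edge $uv$ and color $i$, it has a pair with constant costs $\nu_{(u,i)}$ and $\nu_{(v,i)}$. Then
\[
C(\nu)=\frac m4+1+\frac14\sum_v\Bigl(a_v-\frac1m\Bigr)^2+\sum_{uv,\,i}\min\{\nu_{(u,i)},\nu_{(v,i)}\}.
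\]
If the graph is $3$-colorable, then $\OPT=m/4+1$. Otherwise, by \eqref{eq:violation}, $\OPT$ is larger by at least $1/(16m^2)$.

In both parts the relative gap is inverse polynomial, so an FPTAS would decide $3$-colorability. \qed

\end{document}
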